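\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm,enumerate}
\usepackage[margin=1in]{geometry}
\numberwithin{equation}{section}
\newtheorem{thm}{Theorem}[section]
\newtheorem{proposition}[thm]{Proposition}
\newtheorem{lemma}[thm]{Lemma}
\newtheorem{corollary}[thm]{Corollary}
\newcommand{\cG}{\mathcal G}
\newcommand{\cI}{\mathcal I}
\newcommand{\Poi}{\mathrm{Poi}}
\newcommand{\eps}{\varepsilon}
\title{Sharp Thresholds for Estimating Fidelity Without Amplitudes in Porter--Thomas Mixtures}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The fidelity of a random quantum circuit is usually estimated with the help of its ideal output probabilities, which are hard to compute. Rinott, Shoham and Kalai studied an estimator that uses only the sampled bitstrings and is consistent when the noise is uniform. They also proposed a finer noise model, a mixture of independent Porter--Thomas distributions. We determine how far estimation from bitstrings alone can go in this model when the number of components is unrestricted and the fidelity is small.

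We study the worst-case relative error over two classes of weights. In the first, every error component has at most a fixed fraction of the weight of the ideal one. In the second, the weights are those of independent gate errors with probabilities bounded away from and below $1/2$, up to an exponentially small relative tolerance. For one circuit on $n$ qubits the respective critical fidelities are $\exp(-c_1\sqrt n)$ and $\exp(-c_2n/\log n)$, and we find both constants. Below the critical fidelity, consistent estimation is impossible even from infinitely many bitstrings. Above it we construct consistent estimators and determine the sample size they need, with a matching lower bound on its exponent. At exponentially small fidelity, superexponentially many circuits are necessary.
\end{abstract}

\section{Introduction}

In a random circuit sampling experiment such as Google's \cite{Google}, a noisy device produces bitstrings, and one wishes to estimate its \textit{fidelity}, the probability of a run with no error. The standard estimators need the ideal probabilities of the observed bitstrings. These are the squared moduli of the amplitudes, and the experiment is designed to make them infeasible to compute.

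Rinott, Shoham and Kalai \cite[Section 4.7]{RSK} considered a way around this difficulty. Their estimator $T$, a relative of speckle purity benchmarking \cite{Google}, counts repetitions in the sample and uses no amplitudes. Under uniform noise it works once the sample is large enough. On Google's data it came out well above the other estimates, for example $0.26$ against $0.11$ at 26 qubits. The same paper introduces a model in which each kind of malfunction has its own random output distribution, and in that model $T$ does overestimate. One may hope to repair $T$ by using triple and higher repetitions, at the price of a larger sample. We find how much can be gained in this way, and show that at low fidelity no repair is possible.

\subsection{The model and the statistical problem}

Let $n$ be the number of qubits and $M=2^n$. A \textit{weight vector} is a finite list $(\phi_1,\ldots,\phi_p)$ of positive numbers whose sum is at most 1. Let $(w_{k1},\ldots,w_{kM})$, $k=1,\ldots,p$, be independent Dirichlet$(\mathbf 1)$ vectors, also called Porter--Thomas distributions. Given these, the sample consists of $N$ iid bitstrings from
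\begin{equation}\label{eq:model}
\pi_i=\sum_{k=1}^p\phi_kw_{ki}+\frac1M\Big(1-\sum_{k=1}^p\phi_k\Big),\qquad i=1,\ldots,M.
\end{equation}
This is model (1.5) of \cite{RSK} with Porter--Thomas components and a uniform component. The first component is the ideal one, and $\phi:=\phi_1$ is the fidelity.

An estimator is \textit{blind} if it is a possibly randomized function of the sample alone. We allow $N=\infty$, meaning that the estimator receives the vector $\pi$ exactly. Probabilities refer to both the $w$'s and the sample.

A blind estimator needs some assumption that singles out the ideal component. Fix $r\in(0,1)$, let $f$ be a lower bound on the fidelity, and put $\eta=M^{-1/3}$. We consider two classes of weight vectors, neither of which restricts $p$.

\medskip\noindent
\textbf{Weights with a gap.} The class $\cG(f)$ is defined by $\phi\ge f$ and $\phi_k\le r\phi$ for all $k\ge2$.

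\medskip\noindent
\textbf{Independent errors.} Suppose that gate $g$ fails with probability $e_g$, independently of the others. This is the assumption behind Google's product formula for the fidelity, Formula (77); see \cite[Section 2.4]{RSK}. With the odds $a_g=e_g/(1-e_g)$, the set of failed gates equals $S$ with probability $\phi\prod_{g\in S}a_g$. Accordingly, $\cI(f)$ consists of the weight vectors indexed by the subsets of some finite set, with $\phi=\phi_\emptyset\ge f$, for which there are $a_g\in(0,r]$ such that
\begin{equation}\label{eq:prod}
e^{-\eta}\le\frac{\phi_S}{\phi\prod_{g\in S}a_g}\le e^{\eta}\qquad\text{for all }S.
\end{equation}
Any remaining mass in \eqref{eq:model} represents faults that produce uniform output. The tolerance $\eta$ is used in our lower bound, and our estimator is unaffected by it.

\medskip
Throughout, $n\to\infty$, logarithms are natural, and $f=f_n$ satisfies
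\begin{equation}\label{eq:standing}
\ell:=\log(1/f)\to\infty,\qquad \ell\le n^{O(1)}.
\end{equation}
We call $\widehat\phi$ \textit{consistent} on a class if $\widehat\phi/\phi\to1$ in probability, uniformly over the class.

\subsection{When can the fidelity be estimated without amplitudes?}

Define
\[
\lambda=\lambda(r)=\frac{1+\sqrt{1-r}}{1-\sqrt{1-r}},
\]
and attach three quantities to each class:
\begin{center}
\renewcommand{\arraystretch}{2.1}
\begin{tabular}{c|ccc}
 & $\kappa$ & $\theta$ & $\ell^*$\\ \hline
$\cG(f)$ & $\dfrac{\ell}{\log\lambda}$ & $1$ & $\sqrt{\log\lambda\,\log M}$\\
$\cI(f)$ & $\dfrac{\log\ell}{\log\lambda}$ & $\dfrac{\log(1+r^2)}{\log(1+r)}$ & $\dfrac{\log\lambda}{\theta}\,\dfrac{\log M}{\log\log M}$
\end{tabular}
\end{center}
Finally, set
\begin{equation}\label{eq:R}
R=\frac{M}{Nf^2}+f^{-\theta}.
\end{equation}
The number $\kappa$ will turn out to be the number of moments of $\pi$ needed to isolate $\phi$. The number $R$ is a noise-to-signal ratio for a single bitstring. Its first term comes from sampling. Its second term comes from the error components, and does not decrease with $N$.

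\begin{thm}\label{thm:main}
Fix $r,\eps\in(0,1)$ and one of the classes $\cG(f)$, $\cI(f)$ in model \eqref{eq:model}. Assume \eqref{eq:standing}, and let $N=N_n\in\{1,2,\ldots,\infty\}$.
\begin{enumerate}[(a)]
\item If $R^\kappa\le M^{1-\eps}$ for all large $n$, then there is a blind estimator that is consistent on the class.
\item If $R^\kappa\ge M^{1+\eps}$ for all large $n$, then there is $c=c(r,\eps)>1$ such that every blind estimator satisfies
\[
\sup P\big(\widehat\phi/\phi\notin[1/c,c]\big)\ge\tfrac12-o(1),
\]
where the supremum is over the class. For $\cI(f)$ this holds for every fixed $c>1$.
\end{enumerate}
\end{thm}

\begin{corollary}\label{cor:main}
In the setting of Theorem \ref{thm:main}:
\begin{enumerate}[(i)]
\item If $\ell\ge(1+\eps)\ell^*$, no blind estimator is consistent, even for $N=\infty$.
\item If $\ell\le(1-\eps)\ell^*$ and $N=\lceil f^{-2}M^{1-\gamma/\kappa}\rceil$ with $\gamma>0$ fixed, then a consistent blind estimator exists when $\gamma<1$ and does not exist when $\gamma>1$.
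\end{enumerate}
\end{corollary}
\begin{proof}
The quantity $\log f^{-\theta\kappa}=\theta\kappa\ell$ increases with $\ell$. At $\ell=(1\pm\eps)\ell^*$ its ratio to $\log M$ tends to $(1\pm\eps)^2$ for $\cG$ and to $1\pm\eps$ for $\cI$. This gives (i). In (ii) we have $2^\kappa=M^{o(1)}$, so $R^\kappa=M^{o(1)}\max(M^\gamma,f^{-\theta\kappa})$.
\end{proof}

For comparison, suppose the ideal probabilities are available. The moment calculations of \cite{RSK} then give a root mean square error of $O(N^{-1/2}+M^{-1/2})$ for Google's estimator, whatever the weights. At either critical fidelity, $2^{o(n)}$ bitstrings with their amplitudes therefore achieve what infinitely many bitstrings without amplitudes cannot.

The closest earlier result is due to Manole, Mark, Gong, Ye, Polyanskiy and Choi \cite{Manole}. For a fixed number $p$ of components and a fixed accuracy, they show that blind recovery of the sorted weights takes on the order of $M^{1-1/p}$ samples. Their lower bound uses nearly equal weights, and they point out that the fidelity can be easier to estimate than the other weights. With $p$ fixed, a large enough sample always succeeds. Theorem \ref{thm:main} treats unrestricted $p$, and its lower bound concerns the fidelity itself, separated by a gap from the other weights. The role of $p$ in the exponent is taken by the much smaller number $\kappa$, and a second obstruction appears that no sample size overcomes.

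Shaw et al.\ \cite{Shaw} describe noisy bitstring probabilities by weighted sums of exponential variables, and use their histograms and moments to tell noise models apart without simulation. Mari \cite{Mari} and Micklitz \cite{Micklitz} estimate the fidelity under uniform noise from collisions and from the most frequent bitstrings, respectively. Part (b) limits every extension of these methods to our two classes.

\subsection{Paper outline}

Section \ref{sec:back} gives background. Section \ref{sec:est} constructs the estimators and proves part (a). Section \ref{sec:pairs} constructs pairs of noise models with different fidelities and many equal moments. Section \ref{sec:test} shows that these pairs cannot be told apart, which proves part (b), and extends the lower bound to many circuits and to Haar-random mixed states. Section \ref{sec:conc} concludes. Two lemmas are proved in the Appendix.

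\section{Power sums, size bias, and Chebyshev polynomials}\label{sec:back}

We write $C$ for absolute constants, which may change from line to line. Constants in $O(\cdot)$ may depend on $r$ and $\eps$.

\subsection{What the bitstrings reveal}

Put $\phi^{(j)}=\sum_k\phi_k^j$. The numbers $M\pi_i-1$ are close to iid copies of $\sum_k\phi_k(z_k-1)$, where the $z_k$ are iid Exp(1). For $j\ge2$, the $j$th cumulant of this sum is $(j-1)!\,\phi^{(j)}$. Thus the sample gives access to the power sums of the weights. In particular, $T^2$ estimates $\phi^{(2)}$ rather than $\phi^2$.

This use of moments appears in \cite{Shaw,Manole}, and for general weighted sums in Chen, De and Servedio \cite{CDS}. We need a version that is uniform in the number of components and explicit in the order. It is proved in the Appendix.

\begin{lemma}\label{lem:sums}
There is an absolute constant $C_0$ with the following property. Let $K\ge2$ and $\delta:=K^{C_0K}/\sqrt M\le1$. There are blind statistics $\Phi_2,\ldots,\Phi_K$ such that for every weight vector, with probability at least $1-1/K-2/N$,
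\[
|\Phi_j-\phi^{(j)}|\le\delta\,\big(\phi^{(2)}+M/N\big)^{j/2},\qquad j=2,\ldots,K.
\]
\end{lemma}

\subsection{Two facts on gamma variables}

Let $X=a\Gamma+X_0$, where $a>0$, the variable $\Gamma$ is gamma with shape $\nu>0$ and scale 1, and $X_0\ge0$ is independent of $\Gamma$. If $G$ is bounded and has a bounded continuous derivative, the formula for the generator of the gamma process gives
\begin{equation}\label{eq:gen}
\frac{\partial}{\partial\nu}EG(X)=E\,\mathcal L_aG(X),\qquad
\mathcal L_aG(y):=\int_0^\infty[G(y+x)-G(y)]\,e^{-x/a}\,\frac{dx}{x}.
\end{equation}

Size biasing $\Gamma$ raises its shape by one, which amounts to adding an independent $z\sim$ Exp(1); see, e.g., \cite{AGK}. Hence for $F\ge0$, by the Cauchy--Schwarz inequality,
\begin{equation}\label{eq:sb}
EF(X+az)=E\Big[\frac{\Gamma}{\nu}F(X)\Big]\le\sqrt{1+1/\nu}\;\big(EF(X)^2\big)^{1/2}.
\end{equation}

\subsection{Polynomials}

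Let $\|\cdot\|$ be the supremum norm on $[0,r]$, and let $\mathsf C_d$ be the Chebyshev polynomial of degree $d$. The constant $\lambda$ enters through the identity $\mathsf C_d(2/r-1)=(\lambda^d+\lambda^{-d})/2$. For a polynomial $Q$ of degree at most $K$, the classical inequalities of Markov and Chebyshev give
\begin{equation}\label{eq:markov}
\|Q'\|\le\frac{2K^2}{r}\|Q\|,\qquad |Q(x)|\le\lambda(r/x)^K\|Q\|\quad(x\ge1).
\end{equation}

For independent errors we also use the operator
\begin{equation}\label{eq:A}
(AQ)(x)=\sum_{d\ge1}\frac{(-1)^{d-1}}{d}\,Q(x^d),
\end{equation}
which maps $x^j$ to $\log(1+x^j)$. Consider the Banach space of $C^1$ functions on $[0,r]$ that vanish at 0, with norm $\|Q'\|$. On this space \textit{$A$ is bounded and has a bounded inverse}. Indeed, the operators $(\mathsf S_dQ)(x)=Q(x^d)$ have norms at most $dr^{d-1}$ and satisfy $\mathsf S_d\mathsf S_{d'}=\mathsf S_{dd'}$. With $\operatorname{mob}$ denoting the M\"obius function,
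\[
A=(I-\mathsf S_2)\sum_{d\ge1}\frac{\mathsf S_d}{d},\qquad
A^{-1}=\Big(\sum_{i\ge0}\mathsf S_{2^i}\Big)\sum_{d\ge1}\frac{\operatorname{mob}(d)}{d}\,\mathsf S_d,
\]
and all these series converge absolutely.

\section{Blind estimation of the fidelity}\label{sec:est}

In this section we prove Theorem \ref{thm:main}(a). We combine the power sums by means of a Chebyshev polynomial that suppresses the error components. See Wu and Yang \cite{WY} for a similar use of these polynomials in estimating support size.

\subsection{Accuracy of the power sums}

Let $K=\lceil(1+\eps)\kappa\rceil$, which tends to infinity. The hypothesis gives $R^K\le M^{1-\eps^2+o(1)}$ and $N\ge M/R\to\infty$. Since $K=O(\ell)$ and $\log R\ge\theta\ell$, we have $K=R^{o(1)}$, and therefore $K^K=M^{o(1)}$.

In both classes, for large $n$,
\begin{equation}\label{eq:purity}
\phi^{(2)}\le2f^{-\theta}\phi^2.
\end{equation}
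For $\cG(f)$ this follows from $\phi^{(2)}\le\phi$. For $\cI(f)$, summing \eqref{eq:prod} over $S$ gives
\begin{equation}\label{eq:total}
\prod_g(1+a_g)\le e^\eta/f.
\end{equation}
On $[0,1]$, $\log(1+a^2)$ is a convex function of $\log(1+a)$, because its derivative $2a(1+a)/(1+a^2)$ increases with $a$. Hence $1+a^2\le(1+a)^\theta$ for $0\le a\le r$. It follows that $\phi^{(2)}/\phi^2\le e^{2\eta}\prod_g(1+a_g^2)\le e^{3\eta}f^{-\theta}$, which proves \eqref{eq:purity}.

Thus $\phi^{(2)}+M/N\le2R\phi^2$. By Lemma \ref{lem:sums}, with probability tending to 1 uniformly over the class,
\begin{equation}\label{eq:good}
|\Phi_j-\phi^{(j)}|\le M^{-\eps^2/3}\phi^j,\qquad j=2,\ldots,K.
\end{equation}
We work on this event. Where the formulas below are undefined, the estimators are set to 1.

Define
\[
P(x)=x^2\,\frac{\mathsf C_{K-2}(2x/r-1)}{\mathsf C_{K-2}(2/r-1)}=\sum_{j=2}^Kc_jx^j.
\]
This polynomial is a product of $K$ factors $(x-\rho)/(1-\rho)$ with $\rho\in[0,r]$. Consequently $P(1)=1$, $P'(1)\ge K$, and $\sum_j|c_j|\le\big(\frac{1+r}{1-r}\big)^K=M^{o(1)}$. Also,
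\begin{equation}\label{eq:P}
|P(x)|\le2\lambda^{2-K}x^2\ \text{ on }[0,r],\qquad 0\le P(x)\le x^K\ \text{ on }[r,1].
\end{equation}

\subsection{An estimator for weights with a gap}

Set
\[
F(t)=\sum_{j=2}^Kc_j\Phi_jt^{-j},\qquad \widehat\phi=\sup\{t\in(0,1]:F(t)\ge1/2\}.
\]
By \eqref{eq:good}, $F(t)=\sum_kP(\phi_k/t)+o(1)$ uniformly in $t\ge\phi$. For such $t$ and $k\ge2$ we have $\phi_k/t\le r$. Since $\lambda^K\ge f^{-1-\eps}$, \eqref{eq:P} gives
\[
\sum_{k\ge2}|P(\phi_k/t)|\le2\lambda^{2-K}\phi^{(2)}/\phi^2=O(f^\eps).
\]
Therefore $F(t)=P(\phi/t)+o(1)$. This is $1+o(1)$ at $t=\phi$, and it is at most $1/3+o(1)$ for $t\ge3^{1/K}\phi$. For large $n$ we obtain $\phi\le\widehat\phi\le3^{1/K}\phi$, so $\widehat\phi$ is consistent on $\cG(f)$.

\subsection{An estimator for independent errors}

Here there is a closed formula:
\begin{equation}\label{eq:est}
\log\widehat\phi=\frac1{P'(1)}\sum_{j=2}^Kc_j\log\Phi_j.
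\end{equation}
With $K=2$ it would give $\sqrt{\Phi_2}$, which is essentially $T$. By \eqref{eq:prod}, \eqref{eq:good} and $\phi^{(j)}\ge\phi^j$,
\[
\log\Phi_j=j\log\phi+\sum_g\log(1+a_g^j)+O(K\eta+M^{-\eps^2/3}).
\]
Using $\sum_jjc_j=P'(1)$ and \eqref{eq:A}, we get
\[
\log\widehat\phi=\log\phi+\frac1{P'(1)}\sum_g(AP)(a_g)+o(1).
\]
By \eqref{eq:P}, $|(AP)(a)|\le2\lambda^{2-K}\sum_{d\ge1}a^{2d}=O(\lambda^{-K}a)$ on $[0,r]$. By \eqref{eq:total}, $\sum_ga_g\le2(\ell+\eta)$. Since $\lambda^K\ge\ell^{1+\eps}$, the sum over $g$ is $O(\ell^{-\eps})$. Hence $\widehat\phi$ is consistent on $\cI(f)$, and Theorem \ref{thm:main}(a) is proved. \qed

\section{Noise models with equal power sums}\label{sec:pairs}

Moment matching is a standard route to lower bounds; see, e.g., \cite{KV,WY}. Here we need finite lists of numbers, rather than measures with arbitrary masses, whose power sums agree exactly. The next lemma supplies them. Its proof, given in the Appendix, adapts the topological method used by Bondarenko, Radchenko and Viazovska \cite{BRV} for spherical designs.

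\begin{lemma}\label{lem:design}
Let $B,D\ge1$. Let $V$ be a finite-dimensional space of $C^2$ functions on $[0,r]$ that vanish at 0, and let $\Lambda$ be a linear functional on $V$. Suppose that
\[
\|h''\|\le B\|h'\|\quad\text{and}\quad|\Lambda(h)|\le D\|h'\|\qquad\text{for all }h\in V.
\]
Put $m=\lceil600B^2D/r\rceil$ and $\tau=r/(16B)$. Then there are $a_i,b_i\in[\tau,r-\tau]$ with
\[
\sum_{i=1}^m[h(b_i)-h(a_i)]=\Lambda(h)\qquad\text{for all }h\in V.
\]
\end{lemma}

A \textit{block} of a weight vector is a set of equal entries. Its \textit{variance} is the sum of their squares.

\begin{proposition}\label{prop:pairs}
Fix one of the two classes and $\eps\in(0,1)$, assume \eqref{eq:standing}, and let $K=\lfloor(1-\eps)\kappa\rfloor$. For large $n$ there are weight vectors $\alpha,\beta$, of length $p=f^{-O(1)}$ and with all entries at most $f^{1-o(1)}$, such that:
\begin{enumerate}[(i)]
\item $\alpha^{(j)}=\beta^{(j)}$ for $1\le j<K$, and $\alpha^{(1)}\le1/2$;
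\item the ratio of their fidelities $\alpha_1/\beta_1$ is a constant $c_0=c_0(r,\eps)>1$ for $\cG(f)$, and tends to infinity for $\cI(f)$;
\item each vector has a block of variance at least $f^{2-\theta+o(1)}$;
\item each vector belongs to the class, and remains in it if its entries are multiplied by arbitrary factors in $[e^{-\eta/2},e^{\eta/2}]$.
\end{enumerate}
\end{proposition}

\begin{proof}
\textit{Weights with a gap.} Choose $c_0>1$ so close to 1 that $\lambda(r/c_0)^{1-\eps}\le\lambda^{1-\eps/2}$. Let $V$ be the space of polynomials of degree less than $K$ that vanish at 0, and let $\Lambda(h)=h(c_0)-h(1)$. By \eqref{eq:markov} applied to $h'$, Lemma \ref{lem:design} holds with $B=2K^2/r$ and $D=c_0f^{-1+\eps/2}$. Thus $m=o(1/f)$. Set
\[
\alpha=2f\,(c_0,a_1,\ldots,a_m,\tfrac r2,\ldots,\tfrac r2),\qquad
\beta=2f\,(1,b_1,\ldots,b_m,\tfrac r2,\ldots,\tfrac r2),
\]
where $r/2$ is repeated $\lfloor1/(4f)\rfloor$ times.

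Taking $h(x)=x^j$ shows that the power sums agree, and $\alpha^{(1)}=r/4+o(1)$. The repeated entries form a block of variance $(r^2/4+o(1))f$. Both fidelities are at least $2f$, and every other entry is at most $r-\tau$ times the fidelity. Since $\tau\ge n^{-O(1)}$, we have $(r-\tau)e^\eta\le r$ for large $n$. This proves (i)--(iv).

\medskip
\textit{Independent errors.} Let $V$ consist of the functions $AQ$, where $Q$ is a polynomial of degree less than $K$ with $Q(0)=0$. Put $\Delta=\ell^{\eps/2}$ and $\Lambda(AQ)=\Delta\,Q'(1)$. Termwise differentiation of \eqref{eq:A}, together with \eqref{eq:markov} and the boundedness of $A^{-1}$, gives
\begin{align*}
\|(AQ)''\|&=O(\|Q''\|+\|Q'\|)=O(K^2)\,\|(AQ)'\|,\\
|\Lambda(AQ)|&\le\Delta\lambda^K\|Q'\|=O(\ell^{1-\eps/2})\,\|(AQ)'\|.
\end{align*}
As $K=O(\log\ell)$, Lemma \ref{lem:design} yields two lists of length $m=o(\ell)$. With $Q(x)=x^j$ its conclusion reads
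\begin{equation}\label{eq:match}
\prod_g(1+b_g^j)=e^{j\Delta}\prod_g(1+a_g^j),\qquad1\le j<K.
\end{equation}
Append $m_0$ copies of $r$ to both lists, which preserves \eqref{eq:match}, and define
\[
\alpha_S=\frac{\prod_{g\in S}a_g}{2\prod_g(1+a_g)},\qquad
\beta_S=\frac{\prod_{g\in S}b_g}{2\prod_g(1+b_g)}.
\]
Take the largest $m_0$ for which $\beta_\emptyset\ge2f$. Then $\beta_\emptyset\le4f$ and $m_0\log(1+r)=(1+o(1))\ell$, so $p=2^{m+m_0}=f^{-O(1)}$.

We have $\alpha^{(j)}=2^{-j}\prod_g(1+a_g^j)/\prod_g(1+a_g)^j$, and similarly for $\beta$. Hence \eqref{eq:match} gives (i). It also gives $\alpha_\emptyset/\beta_\emptyset=e^\Delta$, which proves (ii) and shows that all entries are at most $4fe^\Delta=f^{1-o(1)}$.

The subsets of the appended gates fall into $m_0+1$ blocks according to their size. In either vector the variances of these blocks add up to at least $4f^2(1+r^2)^{m_0}=f^{2-\theta+o(1)}$. The largest of them satisfies (iii). Finally, (iv) follows from the definition \eqref{eq:prod}.
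\end{proof}

\section{Testing one noise model against the other}\label{sec:test}

\subsection{The information in one bitstring}

For random variables with densities $q_0,q_1$, let $H$ denote the Hellinger distance, $H^2=\int(\sqrt{q_1}-\sqrt{q_0})^2$. Recall that $H$ bounds the total variation distance, that $H^2$ is subadditive over independent coordinates, and that a common randomization cannot increase $H$.

The next proposition shows that a difference in the high-order power sums is hidden by either of the two sources of noise in \eqref{eq:R}.

\begin{proposition}\label{prop:hell}
Let $K\ge2$, and let $\alpha,\beta$ be weight vectors with $\alpha^{(j)}=\beta^{(j)}$ for $1\le j<K$ and $u:=1-\alpha^{(1)}\ge1/2$. Put $Y_\alpha=u+\sum_k\alpha_kz_k$ with $z_k$ iid {\rm Exp(1)}, and define $Y_\beta$ in the same way.
\begin{enumerate}[(i)]
\item For every $\mu>0$, the mixed Poisson variables satisfy
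\[
H\big(\Poi(\mu Y_\alpha),\Poi(\mu Y_\beta)\big)\le12\,(\alpha^{(K)}+\beta^{(K)})\,(2K\mu)^{K/2}.
\]
\item If each of $\alpha,\beta$ has a block with at least $16K$ entries and variance at least $v$, then
\[
H(Y_\alpha,Y_\beta)\le12\,(\alpha^{(K)}+\beta^{(K)})\,(8K/v)^{K/2}.
\]
\end{enumerate}
\end{proposition}

\begin{proof}
Let $J=(2K\mu)^{K/2}$ in case (i) and $J=(8K/v)^{K/2}$ in case (ii). For $t\in[0,1]$ put
\[
Y_t=u+\sum_k\alpha_k\Gamma_k(1-t)+\sum_k\beta_k\Gamma'_k(t),
\]
where the gamma variables are independent and have the indicated shapes. Then $Y_0\sim Y_\alpha$ and $Y_1\sim Y_\beta$. Let $O_t$ be $\Poi(\mu Y_t)$ in case (i) and $Y_t$ in case (ii).

\medskip
\textit{Step 1: smoothing.} On each of the intervals $[0,\frac12]$ and $[\frac12,1]$ we write $Y_t=u+\xi+X_t$ in law, where $\xi$ is independent of $X_t$ and does not depend on $t$. In case (i), $\xi=0$. In case (ii), we form $\xi$ by splitting off shape $1/4$ from every variable in a block, using the block of $\alpha$ on the first interval and that of $\beta$ on the second. In both cases $X_t$ is a sum of independent gamma variables with scales $\alpha_k$ and $\beta_k$. Their shapes have derivatives $-1$ and $+1$ in $t$, respectively, and are at least $\omega(t):=\min(t,1-t)/2$.

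For bounded measurable $\psi$ and $y\ge0$, let $G_\psi(y)$ be the expectation of $\psi(O_t)$ when $X_t$ is fixed at $y$. Within each interval it does not depend on $t$. We claim that $G_\psi$ has $K$ bounded continuous derivatives and
\begin{equation}\label{eq:smooth}
|G_\psi^{(K)}(y)|\le J\,G_{\psi^2}(y)^{1/2}.
\end{equation}

In case (i), put $x=u+y\ge1/2$. The likelihood ratio of $\Poi(\mu(x+h))$ to $\Poi(\mu x)$ at the value $i$ is $L_h(i)=e^{-\mu h}(1+h/x)^i$, and $EL_hL_{h'}=\exp(\mu hh'/x)$. Hence the $j$th derivative of $L_h$ at $h=0$ has second moment $j!(\mu/x)^j\le(2j\mu)^j$. The Cauchy--Schwarz inequality gives the claim.

In case (ii), suppose the block consists of $b$ entries equal to $a$. Then $\xi=\xi_1+\cdots+\xi_K$, with iid gamma summands of scale $a$ and shape $b/(4K)\ge4$. Their density $q$ is $C^1$ on the real line, and its Fisher information is
\[
\int\frac{(q')^2}{q}=\frac1{a^2\,(b/(4K)-2)}\le\frac{8K}{v}.
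\]
We place one derivative on each factor of the convolution and obtain
\[
G_\psi^{(K)}(y)=(-1)^KE\Big[\psi(u+y+\xi)\prod_{j=1}^K\frac{q'(\xi_j)}{q(\xi_j)}\Big],
\]
with similar formulas for the lower derivatives. The Cauchy--Schwarz inequality again gives the claim.

\medskip
\textit{Step 2: the derivative in $t$.} Write $G=G_\psi$. By \eqref{eq:gen},
\[
\frac d{dt}E\psi(O_t)=\sum_kE\,\mathcal L_{\beta_k}G(X_t)-\sum_kE\,\mathcal L_{\alpha_k}G(X_t).
\]
Taylor's formula gives $\mathcal L_aG(y)=\sum_{j=1}^{K-1}G^{(j)}(y)\,a^j/j+\mathcal R_a(y)$. Using $(x-s)/x\le1$, we bound the remainder by
\[
|\mathcal R_a(y)|\le\int_0^\infty|G^{(K)}(y+s)|\int_s^\infty\frac{(x-s)^{K-1}}{(K-1)!}\,e^{-x/a}\,\frac{dx}{x}\,ds
\le a^KE|G^{(K)}(y+az)|,
\]
where $z\sim$ Exp(1). The terms with $j<K$ cancel because the power sums agree. Each scale $a$ that occurs is the scale of a summand of $X_t$, so \eqref{eq:sb} applies to the remainder, with $1+1/\nu\le2/\omega(t)$. Together with \eqref{eq:smooth}, this yields
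\begin{equation}\label{eq:speed}
\Big|\frac d{dt}E\psi(O_t)\Big|\le\zeta(t)\big(E\psi^2(O_t)\big)^{1/2},\qquad
\zeta(t):=J(\alpha^{(K)}+\beta^{(K)})\sqrt{2/\omega(t)},
\end{equation}
for $t\notin\{0,\frac12,1\}$. The function $t\mapsto E\psi(O_t)$ is continuous on $[0,1]$, and
\[
\bar\zeta:=\int_0^1\zeta(t)\,dt\le6J(\alpha^{(K)}+\beta^{(K)}).
\]

\medskip
\textit{Step 3: the choice of $\psi$.} Let $q_0,q_1$ be the densities of $O_0,O_1$, and take $\psi=(q_1-q_0)/(q_1+q_0)$, with $0/0=0$. Put
\[
\Xi:=E\psi(O_1)-E\psi(O_0)=\int\frac{(q_1-q_0)^2}{q_1+q_0}.
\]
Then $H^2\le\Xi$ and $E\psi^2(O_0)\le\Xi$. Applying \eqref{eq:speed} to $\psi^2$ and using $\psi^4\le\psi^2$, we get $(E\psi^2(O_t))^{1/2}\le\sqrt\Xi+\bar\zeta/2$ for all $t$. Applying it to $\psi$, we get $\Xi\le\bar\zeta(\sqrt\Xi+\bar\zeta/2)$. Therefore $H\le\sqrt\Xi\le2\bar\zeta$.
\end{proof}

\subsection{Proof of Theorem \ref{thm:main}(b)}

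We may assume $N\ge n$. Indeed, more samples can only help, and the hypothesis holds at $N=n$ because then $R\ge M/n$ and $\kappa\to\infty$. Take $\alpha,\beta$ from Proposition \ref{prop:pairs} with $\eps/4$ in place of $\eps$, so that $K=\lfloor(1-\eps/4)\kappa\rfloor$.

\medskip
\textit{An experiment with independent coordinates.} Let $Y_i=u+\sum_k\alpha_kz_{ki}$, $i=1,\ldots,M$, be iid copies of $Y_\alpha$. If $N=\infty$ we observe the $Y_i$. If $N<\infty$ we observe independent counts $\Poi(\mu Y_i)$, where $\mu=4N/M$. Define the experiment for $\beta$ in the same way, and let $H$ be the Hellinger distance between the two experiments for one coordinate.

The blocks in Proposition \ref{prop:pairs}(iii) have at least $f^{-\theta+o(1)}\ge16K$ entries. Thus the bound of Proposition \ref{prop:hell}(ii) applies for every $N$, and that of (i) applies for finite $N$. We obtain
\begin{equation}\label{eq:H}
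H^2\le576\,p^2\Big[8Kf^{-o(1)}\min\Big(\frac{Nf^2}{M},f^\theta\Big)\Big]^K\le R^{-(1-o(1))K}.
\end{equation}
For the second inequality, note that the minimum is at most $2/R$. Moreover, $R\ge f^{-\theta}$ implies $16Kf^{-o(1)}=R^{o(1)}$ and $576p^2=R^{O(1)}=R^{o(K)}$.

Since $R^\kappa\ge M^{1+\eps}$ and $(1+\eps)(1-\eps/4)>1$, we have $MH^2\to0$. The total variation distance between the two experiments therefore tends to zero.

\medskip
\textit{Reduction to model \eqref{eq:model}.} Put $Z_k=\sum_iz_{ki}$, $w_{ki}=z_{ki}/Z_k$, and $W=\sum_iY_i=uM+\sum_k\alpha_kZ_k$. The vectors $(w_{ki})_i$ are iid Dirichlet$(\mathbf 1)$ and are independent of the $Z_k$. Hence $\pi_i=Y_i/W$ follows \eqref{eq:model} exactly, with random weights
\[
\phi_k=\alpha_kZ_k/W
\]
that are independent of the $w$'s. By Chernoff's bound, all the ratios $Z_k/M$ lie in $[e^{-\eta/4},e^{\eta/4}]$, except with probability at most $2p\exp(-M^{1/3}/C)=o(1)$. On this event $W/M$ lies in the same interval, so $\phi_k/\alpha_k\in[e^{-\eta/2},e^{\eta/2}]$. By Proposition \ref{prop:pairs}(iv), the random weights then belong to the class. The same holds for $\beta$.

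If $N=\infty$, then $\pi$ is a function of the observations. If $N<\infty$, then given the $Y_i$, the observations are the counts of $\Poi(\mu W)$ iid draws from $\pi$. Since $\mu W\ge2N$, there are at least $N$ draws with probability at least $1-2/N$. Ordering them at random and keeping the first $N$ produces a sample from $\pi$, up to total variation error $2/N$.

Any blind estimator can thus be run in both experiments. Take $c=c_0^{1/3}$ for $\cG(f)$ and any fixed $c$ for $\cI(f)$. Decide for $\alpha$ when $\widehat\phi>\sqrt{\alpha_1\beta_1}$, and for $\beta$ otherwise. By Proposition \ref{prop:pairs}(ii), each error probability of this test is at most $\sup P(\widehat\phi/\phi\notin[1/c,c])+o(1)$. The two error probabilities add up to at least $1-o(1)$, and the result follows. \qed

\subsection{Many circuits}

Experiments usually pool several circuits with essentially the same error rates. Suppose that $L$ circuits follow \eqref{eq:model} with independent $w$'s, and that their weight vectors lie in the class and agree entrywise up to a factor $e^\eta$. The estimator is given all $L$ output distributions exactly, and is asked for the fidelity of the first circuit.

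\begin{proposition}\label{prop:many}
Fix $r,\eps\in(0,1)$ and assume \eqref{eq:standing}. If $LM\le f^{-(1-\eps)\theta\kappa}$, the conclusion of Theorem \ref{thm:main}(b) holds in this setting. In particular, for $f=2^{-\gamma n}$ with $\gamma>0$ fixed, consistency requires $2^{\Omega(n^2)}$ circuits on $\cG(f)$ and $2^{\Omega(n\log n)}$ circuits on $\cI(f)$.
\end{proposition}
\begin{proof}
Take $L$ independent copies of the experiments above, with $N=\infty$ and $R=f^{-\theta}$. The bound \eqref{eq:H} did not use the hypothesis of part (b), and it now gives $LMH^2\to0$. Since $Lp\le\exp(n^{O(1)})$, the Chernoff bound covers all circuits simultaneously. The rest of the proof is unchanged.
\end{proof}

A circuit of polynomial size can be simulated in time $2^{O(n)}$. At exponentially small fidelity, avoiding the simulation is therefore more expensive in the worst case than carrying it out.

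\subsection{Haar-random mixed states}

The lower bound does not depend on exact independence of the components. Replace the $w$'s in \eqref{eq:model} by $w_{ki}=|U_{ik}|^2$, where $U$ is a Haar-random $M\times M$ unitary matrix and $p\le M$. Then $\pi$ is the outcome distribution of a fixed mixed state measured in a random basis.

\begin{proposition}
If in addition $\ell=o(n)$, Theorem \ref{thm:main}(b) holds in this model.
\end{proposition}
\begin{proof}
Only the reduction changes. Write $z_{ki}=|\mathbf G_{ik}|^2$, where $\mathbf G$ is an $M\times p$ standard complex Gaussian matrix and $p=M^{o(1)}$. The $Y_i$ are the diagonal entries of $uI+\mathbf G\operatorname{diag}(\alpha)\mathbf G^*$, and $W$ is its trace. The second summand has a unitarily invariant law, so its eigenvectors can be taken Haar-distributed and independent of its eigenvalues. By the min--max principle, its ordered nonzero eigenvalues are the ordered $\alpha_k$, multiplied by numbers between the extreme eigenvalues of $\mathbf G^*\mathbf G$.

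The expected squared Frobenius norm of $\mathbf G^*\mathbf G/M-I$ is $p^2/M=o(\eta^2)$. With probability $1-o(1)$ these multipliers therefore lie in $[Me^{-\eta/4},Me^{\eta/4}]$, and they take the place of the $Z_k$.
\end{proof}

\section{Conclusion}\label{sec:conc}

Under uniform noise, dispensing with amplitudes costs only a larger sample. In the mixture model of \cite{RSK} the error components contribute fluctuations of their own. About $\kappa$ moments are needed to separate these from the ideal component, and the $M$ probabilities of one circuit determine only about $\log M/\log R$ moments to the required accuracy. Theorem \ref{thm:main} shows that comparing these two numbers decides the problem for both classes.

The results are asymptotic and worst-case, with $r$ fixed, and they make no claim about a particular experiment. They also do not cover estimators that use the gate description of a circuit, or known relations between the components. One such relation occurs in the readout model of \cite[Section 6]{RSK}, whose components are shifts of a single vector. Finally, we have not proved the lower bound for independent errors with the tolerance in \eqref{eq:prod} set to zero.

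\section{Appendix: Two proofs}

\begin{proof}[Proof of Lemma \ref{lem:sums}]
Put $\sigma^2=\phi^{(2)}\le1$, $s^2=\sigma^2+M/N$, and $X_i=M\pi_i-1$. Let $Z_k$ be iid gamma variables of shape $M$, independent of the $w$'s. Then the $z_{ki}=Z_kw_{ki}$ are iid Exp(1), so the variables $X_i'=\sum_k\phi_k(z_{ki}-1)$ are iid. Denote their moments by $m_j$. Their $j$th cumulant is $(j-1)!\,\phi^{(j)}$ for $j\ge2$.

For $|t|\le1/(2\sigma)$ we have $Ee^{tX_i'}\le e^{t^2\sigma^2}$. Also $X_i=E(X_i'\mid w)$. Hence the $L^q$ norms satisfy
\begin{equation}\label{eq:Lq}
\|X_i\|_q\le\|X_i'\|_q\le Cq\sigma,\qquad q\ge1.
\end{equation}
Furthermore, $X_i'-X_i=\sum_k\phi_k(Z_k-M)w_{ki}$ has second moment $2\sigma^2/(M+1)$. The Cauchy--Schwarz inequality and \eqref{eq:Lq} give $E|X_i^j-(X_i')^j|\le(Cj\sigma)^j/\sqrt M$. Combining this with the variance bound for an average of iid variables, we get
\begin{equation}\label{eq:emp}
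E\Big|\frac1M\sum_iX_i^j-m_j\Big|\le\frac{(Cj\sigma)^j}{\sqrt M}.
\end{equation}

If $N=\infty$, let $\widehat m_j=M^{-1}\sum_iX_i^j$. If $N<\infty$, use the first $N'\sim\Poi(N/2)$ bitstrings. We analyze this as if an unlimited sample were available, at a cost of $P(N'>N)\le2/N$. Given $\pi$, the counts $n_i$ are then independent $\Poi(\mu(1+X_i))$ variables, with $\mu=N/(2M)$. Define the rescaled Charlier polynomials $h_j$ by
\[
e^{-t}(1+t/\mu)^x=\sum_{j\ge0}h_j(x)\,t^j/j!,
\]
and let $\widehat m_j=M^{-1}\sum_ih_j(n_i)$.

At $x=n_i$, the generating function has conditional mean $e^{tX_i}$. The product of its values at $t$ and $t'$ has conditional mean $\exp[(t+t')X_i+tt'(1+X_i)/\mu]$. Comparing coefficients gives $E(h_j(n_i)\mid\pi)=X_i^j$ and
\[
E(h_j(n_i)^2\mid\pi)=\sum_{d=0}^j\binom jd^2d!\,X_i^{2j-2d}\Big(\frac{1+X_i}\mu\Big)^d\le\Big(X_i^2+\frac{j(1+X_i)}\mu\Big)^j.
\]
By \eqref{eq:Lq} and $1/\mu\le2s^2$, the right-hand side has expectation at most $(Cjs)^{2j}$. Conditional independence and \eqref{eq:emp} now give $E|\widehat m_j-m_j|\le(Cjs)^j/\sqrt M$, for finite as well as infinite $N$. By Markov's inequality, with probability at least $1-1/K$,
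\[
|\widehat m_j-m_j|\le\delta_0s^j\quad(1\le j\le K),\qquad\delta_0:=K^2(CK)^K/\sqrt M.
\]
If $C_0$ is large enough, then $\delta_0\le1$, and on this event $|m_j|,|\widehat m_j|\le(CKs)^j$.

Define $(j-1)!\,\Phi_j$ by substituting the $\widehat m$'s into the formula for the $j$th cumulant in terms of moments. This formula is a sum over at most $j^j$ set partitions. Each term is a coefficient of size at most $j!$ times a product of at most $j$ moments whose orders add up to $j$. Replacing one factor at a time, we find
\[
|\Phi_j-\phi^{(j)}|\le j^{j+1}\,j!\,(CK)^j\,\delta_0s^j\le K^{C_0K}s^j/\sqrt M
\]
for a suitable absolute constant $C_0$.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:design}]
Give $V$ the norm $\|h'\|$. Let $x_1,\ldots,x_m$ be the midpoints of a partition of $[2\tau,r-2\tau]$ into $m$ equal intervals. For $g$ in the closed unit ball of $V$, put
\[
a_i(g)=x_i-\tau g'(x_i),\qquad b_i(g)=x_i+\tau g'(x_i).
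\]
These points lie in $[\tau,r-\tau]$. Fix any inner product on $V$, and define a continuous map $\Psi$ from the ball to $V$ by
\[
\langle\Psi(g),h\rangle=\sum_i\big[h(b_i(g))-h(a_i(g))\big]-\Lambda(h),\qquad h\in V.
\]
It suffices to show that $\Psi$ has a zero.

Suppose that $\|g'\|=1$. Then $\|g''\|\le B$, and Taylor's formula gives
\[
g(b_i(g))-g(a_i(g))\ge(2\tau-B\tau^2)\,g'(x_i)^2\ge\tau\,g'(x_i)^2.
\]
Also, $|g'|\ge1/2$ on a subinterval of $[0,r]$ of length $r/(2B)$ next to a maximum point of $|g'|$. Its intersection with $[2\tau,r-2\tau]$ has length at least $r/(4B)$, and so contains at least $m/(4B)-1\ge m/(8B)$ of the $x_i$. Therefore
\[
\langle\Psi(g),g\rangle\ge\frac{\tau m}{32B}-D=\frac{rm}{512B^2}-D>0.
\]
If $\Psi$ had no zero, then $g\mapsto-\Psi(g)/\|\Psi(g)'\|$ would map the ball continuously into its boundary. By Brouwer's theorem this map would have a fixed point $g$. Such a point satisfies $\|g'\|=1$ and $\langle\Psi(g),g\rangle<0$, a contradiction.
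\end{proof}

\end{document}
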